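\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nSG}{\mathrm{nSG}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}[definition]{Condition}

\begin{document}

\title{A Note on Optimal Tail Bounds for Vector Martingales with SubGaussian Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case tail probabilities of martingales with norm-subGaussian increments, in every dimension, up to absolute constant factors. The bounds are dimension free and have the optimal constant in the exponent and the optimal polynomial prefactor. When the subGaussian parameters are random, this prefactor differs from the Gaussian one and is governed by an exponent $\alpha\approx0.96$.
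\end{abstract}

\section{Introduction}
A concentration inequality is optimal when some process satisfying its hypothesis nearly attains it. We look for such inequalities in the following class, introduced by \citet{jin}.
\begin{definition}
A random vector $\X\in\R^d$ is \emph{norm-subGaussian} with parameter $\sigma$, written $\nSG(\sigma)$, if
\[
\Pr(\norm{\X-\E\X}\ge t)\le 2e^{-t^2/(2\sigma^2)}\qquad\text{for all }t>0 .
\]
For $\sigma=0$ this means that $\X$ is constant.
\end{definition}
Let $\bS_n$ be a martingale whose $i$th increment is conditionally $\nSG(\sigma_i)$, and put $V_n=\sum_{i\le n}\sigma_i^2$. \citet[Lemma 6]{jin} prove that $\norm{\bS_n}\le C\theta V_n+\theta^{-1}\log(2d/\delta)$ with probability $1-\delta$, for an unspecified constant $C$. Their Corollaries 7 and 8 deduce $\norm{\bS_n}^2\le CV_n\log(2d/\delta)$ for fixed $\sigma_i$, and $\norm{\bS_n}^2\le C\max\{V_n,b\}(\log(2d/\delta)+\log\log(B/b))$ on $\{V_n<B\}$ for random $\sigma_i$.

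We find the optimal form of these bounds. It involves two constants, $\kappa\approx3.523$ and $\alpha\approx0.96$, defined exactly in Lemma~\ref{lem:const}. Put $\iota=\log(1/\delta)$ and $\iota'=\iota+\log\log_2(B/b)$, where $\delta\le1/e$ and $B\ge2b>0$. Each of the following holds with probability at least $1-\delta$:
\begin{align}
\max_{k\le n}\norm{\bS_k}^2&\le\kappa V_n\,(2\iota-\log\iota+C)&&\text{for fixed }\sigma_i,\label{eq:I}\\
\norm{\bS_n}^2&\le\kappa V\,(2\iota-\alpha\log\iota+C)&&\text{for all $n$ with }V_n\le V,\label{eq:II}\\
\norm{\bS_n}^2&\le\kappa\max\{V_n,b\}\,(2\iota'+\alpha\log\iota'+C)&&\text{for all $n$ with }V_n\le B.\label{eq:III}
\end{align}
All three are optimal in every dimension, up to the value of the additive absolute constant $C$.

Removing $d$ is not new by itself. Dimension-free inequalities go back to \citet{ks} and \citet{pinelisA}, and \citet{jn} treat subGaussian norms with explicit, non-optimal constants. Time-uniform bounds follow from the method of mixtures \citep{rs,howard}. The recent vector inequalities of \citet{js} and \citet{janz} concern bounded increments. In one dimension, \citet{dp} found the extremal law that we use and its sharp Gaussian majorant in convex order, which has variance about $5.334$; see also \citet{kc}. To our knowledge, none of \eqref{eq:I}--\eqref{eq:III} was known.

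The leading constant and \eqref{eq:I} come from combining this extremal law with the ``missing factor'' methods of \citet{eaton}, \citet{pinelisB} and \citet{talagrand}. The main contribution is \eqref{eq:II} and \eqref{eq:III}, where the Gaussian answer, which would be $\alpha=1$, is wrong in opposite directions. By the optimality of \eqref{eq:II}, no constant multiple of the $N(0,\kappa V)$ tail bounds the tail of $\norm{\bS_n}$. On the other hand, \eqref{eq:III} is false for Brownian motion at time $\kappa V_n$. It is therefore beyond any argument that uses only a subGaussian bound on the moment generating function (MGF), even with the best constant.

\textbf{Organization}: Section~\ref{sec:extremal} studies the extremal law and compares other increments with it. Section~\ref{sec:results} proves the upper and lower bounds, and Section~\ref{sec:conc} closes with an open question. Throughout, $c,C$ are positive absolute constants that may change from line to line.

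\section{The Extremal Norm SubGaussian Distribution}\label{sec:extremal}
Let $R\ge0$ satisfy $\Pr(R>t)=\min\{1,2e^{-t^2/2}\}$, and define $a$ by $\E[R;R>a]=\frac12\E R$. Following \citet{dp}, let
\[
\xi=R\cdot\operatorname{sign}(R-a).
\]
Then $\xi$ is zero-mean $\nSG(1)$, bounded below and unbounded above. Put $\psi(s)=\log\E e^{s\xi}$. The first lemma defines our two constants.

\begin{lemma}\label{lem:const}
The function $2\psi(s)/s^2$ has a unique maximizer $s_0$ on $(0,\infty)$. The numbers $\kappa=2\psi(s_0)/s_0^2$ and $\alpha=\psi''(s_0)/\kappa$ satisfy $\kappa>\E\xi^2=2+2\log2>3$ and $0<\alpha<1$.
\end{lemma}
\begin{proof}
As $s\downarrow0$ the function tends to $\E\xi^2$. It exceeds this limit for small $s$, because $\E\xi^3=\E[\xi(R^2-a^2)]=\E[R|R^2-a^2|]>0$. Its upper limit at infinity is at most $1$, because $\E e^{\lambda\xi^2}<\infty$ for $\lambda<1/2$. So it attains a maximum $\kappa>\E\xi^2$.

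Let $g$ be the density of $N(0,\kappa)$ and $p$ that of $\xi$, and consider
\[
H(s)=e^{\kappa s^2/2}-e^{\psi(s)}=\int e^{sx}(g(x)-p(x))\,dx .
\]
We have $p(x)=2|x|e^{-x^2/2}$ on $[-a,-\sqrt{2\log2}]$ and on $[a,\infty)$, and $p=0$ elsewhere. On each of these intervals $\log(p/g)$ is concave. Hence $\{p>g\}$ consists of at most two intervals, and $g-p$ changes sign at most four times. By Laguerre's rule of signs, $H$ has at most four real zeros, counted with multiplicity. Indeed, if the sign changes at $x_0$, then replacing $H$ by $e^{x_0s}(e^{-x_0s}H)'$ multiplies the integrand by $x-x_0$. This removes one sign change and, by Rolle's theorem, at most one zero.

Now $H$ has a double zero at $0$ and a zero of even order at every maximizer. So the maximizer is unique and its order is exactly two, which gives $\psi''(s_0)<\kappa$. Finally $\psi''>0$, since $\xi$ is not constant.
\end{proof}

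Numerically $a\approx1.803$, $s_0\approx0.267$, $\kappa\approx3.523$ and $\alpha\approx0.96$. No proof uses these values.

It is convenient to normalize by $\kappa$. We say that $\X$ has \emph{scale} $h$ if it is zero-mean $\nSG(h/\sqrt\kappa)$. The variable $\eta=\xi/\sqrt\kappa$ has scale $1$, and if $\X$ has scale $h$ then $\norm\X$ is stochastically dominated by $h|\eta|$. Put $\varphi(s)=\log\E e^{s\eta}$ and $s_*=\sqrt\kappa\,s_0$. Lemma~\ref{lem:const} and its proof give
\begin{gather}
\varphi(s_*)=s_*^2/2,\qquad\varphi'(s_*)=s_*,\qquad\varphi''(s_*)=\alpha,\label{eq:crit}\\
\Delta(s):=s^2/2-\varphi(s)\ge c\,s^2\min\{1,(s-s_*)^2\}\qquad(s\ge0).\label{eq:gap}
\end{gather}
Since $\kappa>3$ and $u|\eta|\le u^2/6+3\eta^2/2$, we also have
\begin{equation}\label{eq:mom}
\E e^{3\eta^2/2}<\infty,\qquad\E e^{u|\eta|}\le Ce^{u^2/6}.
\end{equation}

The next lemma reduces a vector increment first to a real one and then to $\eta$. Its first part uses the classical device of convexity in the squared norm \citep[cf.][]{pinelisB}.

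\begin{lemma}[Comparison]\label{lem:compare}
\leavevmode
\begin{enumerate}
\item Let $\x\in\R^d$ and let $\X$ have scale $h$. On an extended probability space there is a real $\zeta$ of scale $h$, with $|\zeta|=\norm\X$, such that
\[
F(\norm{\x+\X})\le\E\big[F\big(\big|\norm\x+\zeta\big|\big)\,\big|\,\X\big]
\]
whenever $q\mapsto F(\sqrt q)$ is convex between $(\norm\x-\norm\X)^2$ and $(\norm\x+\norm\X)^2$.
\item If a real $\zeta$ has scale $h$, and $G$ and $G'$ are convex with at most exponential growth, then $\E G(\zeta)\le\E G(h\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\x=\norm\x\bv$ with $\norm\bv=1$. Given $\X$, choose $\zeta=\pm\norm\X$ with $\E[\zeta|\X]=\langle\bv,\X\rangle$. Then $\E\zeta=0$ and $\norm{\x+\X}^2=\E[(\norm\x+\zeta)^2|\X]$. Jensen's inequality gives the first claim.

For the second, rescale so that $h\eta=\xi$. Since $G'$ is convex,
\[
m(u)=\frac{G(u)-G(-u)}{2u}=\frac12\int_{-1}^1G'(uv)\,dv
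\]
is nondecreasing in $u>0$. Let $\tilde G(u)=G(u)-m(a)u$ and $K(u)=\max\{\tilde G(u),\tilde G(-u)\}$. The function $K$ is even and convex, so it is nondecreasing on $[0,\infty)$. Since $\tilde G(u)-\tilde G(-u)=2u(m(u)-m(a))$, we have $K(R)=\tilde G(\xi)$. Therefore $\E G(\zeta)=\E\tilde G(\zeta)\le\E K(|\zeta|)\le\E K(R)=\E G(\xi)$.
\end{proof}

\section{Optimal Tails for Vector Martingales with SubGaussian Norm}\label{sec:results}
The main results are Theorems~\ref{thm:fixed}, \ref{thm:budget} and~\ref{thm:uniform}. Besides optional stopping, Ville's inequality and the Berry--Esseen inequality, we use one classical theorem.

\begin{theorem}[\citealp{br}]\label{thm:br}
Let $\eta_1,\eta_2,\dots$ be i.i.d.\ with a density and an everywhere finite log-MGF $\varphi$. For fixed $s>0$, as $n\to\infty$,
\[
\Pr\Big(\sum_{i\le n}\eta_i\ge n\varphi'(s)\Big)\sim\frac{e^{-n(s\varphi'(s)-\varphi(s))}}{s\sqrt{2\pi n\varphi''(s)}} .
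\]
\end{theorem}

Our hypothesis is that of \citet{jin}, and it is assumed throughout this section.
\begin{condition}\label{cond}
The vectors $\X_1,\X_2,\ldots\in\R^d$ are adapted to a filtration $(\F_i)$. Each $\sigma_i\ge0$ is $\F_{i-1}$-measurable, and the law of $\X_i$ given $\F_{i-1}$ is zero-mean $\nSG(\sigma_i)$.
\end{condition}
We write $\bS_n=\sum_{i\le n}\X_i$. The $i$th step has scale $h_i=\sqrt\kappa\,\sigma_i$, and we call $T_n=\sum_{i\le n}h_i^2=\kappa V_n$ the \emph{clock}.

All our lower bounds use real sequences, so they apply in every dimension. These sequences can be frozen when they cross the boundary and cut off at a large fixed $n$, so the lower bounds also apply at a fixed terminal time. In the three theorems it suffices to treat $r$ larger than an absolute constant. The remaining $r\ge1$ follow by monotonicity and a change of constants.

\begin{lemma}\label{lem:linear}
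For $\theta>0$, the process $\cosh(\theta\norm{\x+\bS_n})e^{-\theta^2T_n/2}$ is a supermartingale for every $\x\in\R^d$. Consequently, with probability at least $1-\delta$,
\begin{equation}\label{eq:linear}
\norm{\bS_n}\le\frac\kappa2\,\theta V_n+\frac1\theta\log\frac2\delta\qquad\text{for all }n,
\end{equation}
and for $r>\norm\x$,
\begin{equation}\label{eq:chernoff}
\Pr(\exists n:\ T_n\le1,\ \norm{\x+\bS_n}\ge r)\le2e^{-(r-\norm\x)^2/2}.
\end{equation}
\end{lemma}
\begin{proof}
The function $\cosh(\theta\sqrt q)$ is convex in $q$. Apply the first part of Lemma~\ref{lem:compare}, then the second part to $\zeta$ and $-\zeta$ with $G(u)=e^{\theta u}$. For $\X$ of scale $h$ this gives $\E\cosh(\theta\norm{\x+\X})\le\cosh(\theta\norm\x)e^{\varphi(\theta h)}$, and $\varphi(\theta h)\le\theta^2h^2/2$. Both consequences follow from Ville's inequality, the second with $\theta=r-\norm\x$.
\end{proof}

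The lower bound in the next theorem shows, in particular, that $\kappa/2$ in \eqref{eq:linear} cannot be reduced.

\begin{theorem}[Fixed parameters]\label{thm:fixed}
If $\sigma_1,\dots,\sigma_n$ are deterministic and $V_n>0$, then for $r\ge1$,
\[
\Pr\Big(\max_{k\le n}\norm{\bS_k}\ge r\sqrt{\kappa V_n}\Big)\le Cr^{-1}e^{-r^2/2}.
\]
For each $r\ge1$, some real i.i.d.\ sequence makes this probability at least $c\,r^{-1}e^{-r^2/2}$.
\end{theorem}
\begin{proof}
Rescale so that $T_n=1$. Let $\eta_i$ be independent copies of $\eta$, and put
\[
W_k=\sum_{k<i\le n}h_i\eta_i,\qquad G_k(u)=\E\big(r(u+W_k)-r^2+1\big)_+^3,\qquad F_k(u)=G_k(u)+G_k(-u).
\]
The functions $G_k,G_k',G_k''$ are convex. So $F_k''$ is even and convex, and $F_k'(u)/u$ is nondecreasing for $u>0$. This says that $F_k(\sqrt q)$ is convex. As in Lemma~\ref{lem:linear}, Lemma~\ref{lem:compare} shows that $F_k(\norm{\bS_k})$ is a nonnegative supermartingale. By Jensen's inequality $F_k(u)\ge1$ for $u\ge r$, so the probability is at most $2G_0(0)$.

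Put $s_i=rh_i$, so that $\sum s_i^2=r^2$. Let $\tilde\Pr$ have density proportional to $e^{rW_0}$; the $\eta_i$ remain independent under it. Splitting the line into unit intervals gives
\begin{align*}
G_0(0)&=e^{-r^2/2-\sum\Delta(s_i)}\;\tilde\E\big[(rW_0-r^2+1)_+^3\,e^{-(rW_0-r^2)}\big]\\
&\le Ce^{-r^2/2-\sum\Delta(s_i)}\,\sup_u\tilde\Pr(u\le rW_0\le u+1).
\end{align*}
If the indices with $s_i>s_*+1$ carry at least half of $\sum s_i^2$, then $\sum\Delta(s_i)\ge cr^2$ by \eqref{eq:gap}, which suffices. Otherwise consider the remaining indices. Under $\tilde\Pr$, each of their terms $s_i\eta_i$ has variance at least $cs_i^2$ and third absolute central moment at most $Cs_i^2$. By the Berry--Esseen inequality, their sum lies in any unit interval with probability at most $C/r$. Adding the other, independent, terms preserves this bound.

For the lower bound, take $n=\lceil r^2/s_*^2\rceil$ and $X_i=\eta_i/\sqrt n$. Apply Theorem~\ref{thm:br} with $s=s_*$, using \eqref{eq:crit}.
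\end{proof}

Random parameters behave differently. By \eqref{eq:gap}, a step of scale $h>0$ attains the MGF bound at slope $\theta$ only if $\theta h=s_*$. An adaptive sequence can keep matching $h$ to the slope that it currently needs. Its exponentially tilted steps then have variance $\alpha h^2$, where Gaussian steps would have variance $h^2$. We now build potentials that record this difference.

We treat two settings together, indexed by a sign $\pm$. A \emph{state} is a pair $(\x,t)$, and a step $\X$ of scale $h$ leads to the state $(\x+\X,t\pm h^2)$. Primes on $t$, $Z$ and the potentials below denote their values at the new state.
\begin{itemize}
\item In setting $+$, $t$ is elapsed time and $Z=\norm\x^2/(2t)$.
\item In setting $-$, $t$ is remaining time and only $h^2\le t$ is allowed. A level $r>0$ is given and $Z=(r-\norm\x)_+^2/(2t)$, with $0/0=0$.
\end{itemize}
For a constant $A\ge4$, define
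\[
U_\gamma=\frac{t^{(\gamma-1)\alpha/2}}{(1+Z)^{\gamma\alpha/2}}\exp\Big(\pm\Big(Z+\frac A{A+Z}\Big)\Big),\qquad
L=\frac1{(1+Z)^{\alpha/2}}\exp\Big(\pm\Big(Z-\frac A{A+Z}\Big)\Big).
\]
We use $\gamma\in\{0,1,2\}$ in setting $+$. In setting $-$ we use only $\gamma=1$, and put $U_1=L=0$ when $Z=\infty$.

The lower bounds use the \emph{critical step}. For it, $d=1$, the real number $x$ replaces $\norm\x$ in the definition of $Z$ (with $x>0$ in setting $+$), and
\[
X=h\eta,\qquad h=s_*\sqrt{t/(2Z)} .
\]
For large $Z$ this step keeps $t'>0$. In setting $+$ it also keeps $x+X>0$, because $\eta$ is bounded below. We call the step \emph{regular} if $|s_*\eta|\le Z^{1/4}$.

\begin{lemma}[Potentials]\label{lem:potential}
There are absolute constants $A$ and $Z_0$ such that the following hold at every state with $Z_0\le Z<\infty$.
\begin{enumerate}
\item In setting $+$, every step satisfies $\E U_\gamma'\le U_\gamma$ for $\gamma=0,1$. The critical step satisfies it for $\gamma=2$ as well.
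\item In setting $-$, if $\norm\x\ge r/100$, every step satisfies $\E U_1'\le U_1$.
\item In both settings, the critical step satisfies $\E[L';\text{the step is regular}]\ge L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $h>0$, and put
\[
\theta=\sqrt{2Z/t},\quad\eps=\pm\frac1{2Z},\quad s=\theta h,\quad w=\theta(\norm{\x+\X}-\norm\x),\quad y=w-\frac{s^2}2 .
\]
The vector $\theta\X$ has scale $s$, and $|w|\le\theta\norm\X$. In both settings $t'=t(1+\eps s^2)$ and $Z'=Z(1+\eps w)_+^2/(1+\eps s^2)$. Let $Y=\pm(Z'-Z)$ and $Q=U_\gamma'/U_\gamma$. When $1+\eps w\ge0$ and $t'>0$, expanding the square gives
\begin{equation}\label{eq:Y}
Y=y+\frac{\eps(w-s^2)^2}{2(1+\eps s^2)} .
\end{equation}
In setting $-$ we always have $Y\le y$. Indeed, if $Z'=0$ then $w\ge2Z\ge s^2$, so $y\ge Z=Y$. Using $(1+Z)/(1+Z')\le1+(Z-Z')_+$, we obtain
\begin{equation}\label{eq:crude}
Q\le C(e^Y+e^{Y/2})\ \text{ in setting }+,\qquad Q\le C(e^y+e^{2y})\ \text{ in setting }-,
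\end{equation}
with $C$ independent of $A$. For $\gamma=2$ the first bound holds provided $\eps s^2\le1$.

\emph{Step 1: large $s$.} In setting $-$, \eqref{eq:crude} and \eqref{eq:mom} give $\E Q\le Ce^{-s^2/3}$. In setting $+$, the Cauchy--Schwarz inequality gives
\[
\frac{(\norm\x+\norm\X)^2}{t+h^2}\le\frac{\norm\x^2}{t+h^2/2}+\frac{2\norm\X^2}{h^2},
\qquad\text{so}\qquad
\E e^Y\le\E e^{\eta^2}\cdot\exp\Big(-\frac1{4/s^2+1/Z}\Big).
\]
Hence there is an absolute $s_1>s_*$, independent of $A$, such that $\E Q\le1$ whenever $\gamma\le1$, $s\ge s_1$ and $Z$ is large.

From now on $s\le s_1$, and $\gamma=2$ is allowed in setting $+$. All constants, including those in $O(\cdot)$, will be independent of $A$, provided that $Z$ is large enough in terms of $A$.

\emph{Step 2: expansion.} Let $\cE=\{\theta\norm\X\le Z^{1/4}\}$. By \eqref{eq:crude} we have $Q\le Ce^{2|w|+|\eps|w^2/2}$, so $\E Q^2\le C$. Also $\Pr(\cE^c)\le2e^{-\sqrt Z/s^2}$. Therefore
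\begin{equation}\label{eq:off}
\E[Q;\cE^c]=O(\eps^2s^2).
\end{equation}
Let $\ell(Z)=-\frac{\gamma\alpha}2\log(1+Z)\pm(Z+\frac A{A+Z})$, and define the deterministic number $\beta$ by
\[
\pm\frac{d\ell}{dZ}=1-\gamma\alpha\eps-\beta\eps^2 .
\]
As $Z\to\infty$, $\beta$ tends to $4A\mp2\gamma\alpha$. So we may assume that $A\le\beta\le5A$ and $|\beta\eps|\le1$. The second derivative of $\ell$ is $O(\eps^2)$ on $[Z/2,2Z]$.

Put $m=(s^2+w^2)(1+w^2)$. On $\cE$, \eqref{eq:Y} gives $Z'\in[Z/2,2Z]$, $Y^2=O(m)$ and $Y=y+\frac\eps2(w-s^2)^2+O(\eps^2m)$. Also $\log(t'/t)=\eps s^2+O(\eps^2m)$. Taylor's formula now yields $\log Q=y+P(w)+O(\eps^2m)$, where
\[
P(w)=\eps\Big[\frac{(w-s^2)^2}2-\gamma\alpha y+\frac{(\gamma-1)\alpha s^2}2\Big]-\beta\eps^2y .
\]
On $\cE$, both $P$ and $\eps^2m$ are bounded, and $P^2=O(\eps^2m)$. Thus
\begin{equation}\label{eq:expand}
Q=e^y\big(1+P(w)+O(\eps^2m)\big)\quad\text{on }\cE,\qquad\text{and}\qquad\E[e^ym]=O(s^2).
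\end{equation}

\emph{Step 3: reduction to $\eta$.} We add a small term to gain the convexity required by Lemma~\ref{lem:compare}. The quadratic polynomial $P$ has coefficients $O(\eps)$, so $|(1+\frac d{du})^kP(u)|\le C_1|\eps|(1+u^2)$ for $0\le k\le3$. Put
\[
G(u)=e^{u-s^2/2}\big(1+P(u)+4C_1^2\eps^2u^4\big).
\]
We have $C_1|\eps|u^2\le\frac14(1+4C_1^2\eps^2u^4)$ and $\eps^2|u|^3\le|\eps|^{1/2}(1+\eps^2u^4)$. So for small $|\eps|$,
\[
\frac12\le\frac{G^{(k)}(u)}{e^{u-s^2/2}(1+4C_1^2\eps^2u^4)}\le\frac32\qquad(u\in\R,\ 0\le k\le3).
\]
In particular, $G$ is positive, $G$ and $G'$ are convex, and $3G''\ge G'>0$. Let $N=\theta\norm\x$. The last inequality shows that $G(\sqrt q-N)$ is convex for $q\ge9$. In both settings $N\ge Z/50$; in setting $-$ this uses $\norm\x\ge r/100$. Thus $N-\theta\norm\X\ge3$ on $\cE$. The two parts of Lemma~\ref{lem:compare}, applied to $\theta\x$ and $\theta\X$, give
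\[
\E[G(w);\cE]\le\E G(\zeta)\le\E G(s\eta).
\]
Together with \eqref{eq:off} and \eqref{eq:expand}, this proves
\begin{equation}\label{eq:reduced}
\E Q\le\E\big[e^{s\eta-s^2/2}(1+P(s\eta))\big]+O(\eps^2s^2).
\end{equation}

\emph{Step 4: cancellation.} After tilting by $e^{s\eta}$, the variable $\eta$ has mean $\varphi'(s)$ and variance $\varphi''(s)$. So the expectation on the right of \eqref{eq:reduced} equals
\begin{equation}\label{eq:J}
e^{-\Delta(s)}\big(1+\eps s^2J_1(s)-\beta\eps^2s^2J_2(s)\big),
\end{equation}
where
\[
J_2(s)=\frac{\varphi'(s)}s-\frac12,\qquad
J_1(s)=\frac{\varphi''(s)+(\varphi'(s)-s)^2}2-\gamma\alpha J_2(s)+\frac{(\gamma-1)\alpha}2 .
\]
Both functions are smooth on $[0,s_1]$. By \eqref{eq:crit}, $J_2(s_*)=1/2$ and $J_1(s_*)=0$. Use \eqref{eq:gap}, $|\beta\eps|\le1$ and $1+v\le e^v$. They show that \eqref{eq:J} is at most
\[
\exp\Big(s^2\big[-c(s-s_*)^2+C|\eps|\,|s-s_*|-\beta\eps^2/2\big]\Big)\le\exp\big(-(A/2-C)\,\eps^2s^2\big).
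\]
Choose $A$ large, and then $Z_0$ large. The gain then exceeds the error in \eqref{eq:reduced}, so $\E Q\le1$. This proves the first two claims.

For the third, $s=s_*$, $w=s_*\eta$, and $\cE$ is the event that the step is regular. The expansion \eqref{eq:expand} holds for $L'/L$ with $\gamma=1$ and now $-5A\le\beta\le-A$. The contribution of $\cE^c$ to $\E[e^y(1+P(w))]$ is $O(\eps^2)$, as in \eqref{eq:off}. So \eqref{eq:J} gives $\E[L'/L;\cE]=1-\beta\eps^2s_*^2/2+O(\eps^2)$, which is at least $1$ for large $A$.
\end{proof}

\begin{theorem}[Random parameters with a known budget]\label{thm:budget}
For $V>0$ and $r\ge1$,
\[
\Pr\big(\exists n:\ V_n\le V,\ \norm{\bS_n}\ge r\sqrt{\kappa V}\big)\le Cr^{-\alpha}e^{-r^2/2}.
\]
For each such $V,r$, some real sequence satisfying Condition~\ref{cond}, with $\sum_i\sigma_i^2\le V$, makes this probability at least $c\,r^{-\alpha}e^{-r^2/2}$.
\end{theorem}
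\begin{proof}
Rescale so that $\kappa V=1$. Since $T_n$ is predictable, we may replace $\X_n$ and $\sigma_n$ by zero once $T_n>1$. We use setting $-$ with the states $(\bS_n,1-T_n)$.

\emph{Upper bound.} Let $\tau_1$ be the first $n$ with $\norm{\bS_n}\ge r/5$. Let $\tau_2$ be the first $n\ge\tau_1$ with $\norm{\bS_n}<r/100$ or $Z_n\le Z_0$. Reaching level $r$ makes $Z_n=0$, so it cannot happen before $\tau_2$. It therefore implies one of three events.

The first is that some $\norm{\X_i}\ge3r/5$. We have $\kappa>3$, $\sum h_i^2\le1$, and $e^{-u/h^2}\le h^2e^{-u}$ for $h\le1\le u$. So this event has probability at most $\E\sum_i2e^{-0.54r^2/h_i^2}\le2e^{-0.54r^2}$.

The second is that $\tau_2<\infty$, $\norm{\bS_{\tau_2}}<r/100$, and level $r$ is reached afterwards. Apply \eqref{eq:chernoff} at time $0$ and conditionally at $\tau_2$. This bounds the probability by $2e^{-r^2/50}\cdot2e^{-(0.99r)^2/2}\le4e^{-0.51r^2}$.

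The third is that $\tau_2<\infty$, $\norm{\bS_{\tau_1}}\le4r/5$ and $Z_{\tau_2}\le Z_0$. By Lemma~\ref{lem:potential}, $U_1$ is a supermartingale between $\tau_1$ and $\tau_2$ (states with $t=0$ do not move). Also $U_1\ge c$ when $Z\le Z_0$. So the probability is at most
\[
C\,\E\big[U_1(\bS_{\tau_1},1-T_{\tau_1});\ \tau_1<\infty,\ \norm{\bS_{\tau_1}}\le4r/5\big].
\]
At the states appearing here, $Z\ge r^2/50$ and $Z\ge r(r-\norm\x)-r^2t/2$. The integrand is therefore at most
\[
Cr^{-\alpha}e^{-r^2/2}\cdot\cosh(r\norm{\bS_{\tau_1}})e^{-r^2T_{\tau_1}/2}.
\]
Lemma~\ref{lem:linear} and optional stopping complete the upper bound.

\emph{Lower bound.} Start at $(0,1)$, where $Z=r^2/2$, and take critical steps until the first time $\tau$ at which $Z\le Z_0$. By Lemma~\ref{lem:potential}, the stopped process $L$ is a submartingale with values in $[0,e]$. From a state with $Z\le M$, a critical step leads to $Z'=0$ with probability at least $\Pr(s_*\eta\ge2M)>0$. By the conditional Borel--Cantelli lemma, $Z_n\to\infty$, and so $L\to0$, almost surely on $\{\tau=\infty\}$. Hence
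\[
e\,\Pr(\tau<\infty)\ge L(0,1)\ge c\,r^{-\alpha}e^{-r^2/2}.
\]
After $\tau$, spend the remaining time $t$ on the single step $\sqrt t\,\eta$. It ends at or above $r$ with probability at least $\Pr(\eta\ge\sqrt{2Z_0})>0$.
\end{proof}

\begin{theorem}[Random parameters with an unknown budget]\label{thm:uniform}
For $B\ge2b>0$ and $r\ge1$,
\[
\Pr\Big(\exists n:\ V_n\le B,\ \norm{\bS_n}\ge r\sqrt{\kappa\max\{V_n,b\}}\Big)\le C\min\Big\{1,\ r^{\alpha}e^{-r^2/2}\log\frac Bb\Big\}.
\]
For each such $B,b,r$, some real sequence satisfying Condition~\ref{cond} obeys the reverse inequality with $c$ in place of $C$.
\end{theorem}
\begin{proof}
Rescale so that $\kappa b=1$, and put $\Lambda=B/b$. We use setting $+$.

\emph{Upper bound.} Take the states $(\bS_n,t_n)$ with $t_n=T_n+r^{-2}$, and the potential
\[
U=\min\{U_1,\ (\Lambda/r^2)^{\alpha/2}U_0\}.
\]
Initially $U\le e$. At a crossing, $Z\ge(r^2-1)/2$ and $t\le2\Lambda$, so $U\ge c\,r^{-\alpha}e^{r^2/2}$. At states with $Z\ge Z_0$, Lemma~\ref{lem:potential} gives $\E U'\le U$.

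Consider a state with $Z<Z_0$ and a step of scale $h>0$. Put $\rho=\min\{1,h^2/t\}$, $\bv=\x/\sqrt t$ and $\bv'=(\x+\X)/\sqrt{t+h^2}$. Then
\[
\norm\bv\le C,\qquad\norm{\E\bv'-\bv}\le C\rho,\qquad\norm{\bv'-\bv}\le\sqrt\rho\,(C+\norm\X/h).
\]
For $\gamma=0,1$ write $U_\gamma=t^{(\gamma-1)\alpha/2}f_\gamma(\bv)$. We have $f_\gamma\ge1$. The gradient of $f_\gamma$ and the operator norm of its Hessian are bounded by $Ce^{\norm\bv^2}$ everywhere, independently of $d$. Taylor's formula and \eqref{eq:mom} give $\E f_\gamma(\bv')\le(1+C\rho)f_\gamma(\bv)$. The factor involving $t$ does not increase, so
\[
\E U'-U\le C\rho\,U\le C\rho\min\{1,(\Lambda/(r^2t))^{\alpha/2}\}.
\]
For each $j\ge0$, the steps that start with $r^2t\in[2^j,2^{j+1})$ have total $\rho$ at most $2$. So along every path these error terms sum to at most $C\sum_{j\ge0}\min\{1,(\Lambda2^{-j})^{\alpha/2}\}\le C\log\Lambda$. Optional stopping at the first crossing proves the upper bound.

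\emph{Lower bound: one attempt.} Choose a constant $Z_1>Z_0$ such that $\inf_{Z\ge Z_1}L\ge2\sup_{Z\le Z_0}L$, and assume $r^2/2>Z_1+1$. An \emph{attempt} starts at $(x,t)=(0,1)$ with the step $\eta$. It ends there unless $\eta>0$ and the new $Z$ lies in $[Z_1,Z_1+1]$, an event of constant positive probability. On that event it takes critical steps until $Z<Z_0$, or $Z\ge r^2/2$, or a step is not regular. Its final index $\tau$ is finite almost surely, since each critical step is irregular with probability bounded below in terms of $r$.

Condition on a first step after which the attempt continues. By Lemma~\ref{lem:potential}, the process $L$, set to zero at an irregular step, is a bounded submartingale up to $\tau$. By the choice of $Z_1$,
\begin{equation}\label{eq:mass}
\E[L_\tau;\ Z_\tau\ge r^2/2,\ \text{all critical steps regular}]\ge c .
\end{equation}
To control the overshoot, fix a state from which a critical step is taken. Then $Z'=Z(1+\eps w)^2/(1+\eps s_*^2)$ is increasing in $w=s_*\eta$, and it equals $r^2/2$ at some $w_0>0$. Its slope is at most $2$ for $w\le Z^{1/4}$. So on a regular step with $w\ge w_0$,
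\[
L'\le Cr^{-\alpha}e^{r^2/2}e^{2(w-w_0)} .
\]
Since $\Pr(\xi>u)=2e^{-\max\{u,a\}^2/2}$ for $u\ge0$, we have $\E[e^{2(w-w_0)}\mid w\ge w_0]\le C$, uniformly in $w_0>0$. Summing over the steps, the left side of \eqref{eq:mass} is at most $Cr^{-\alpha}e^{r^2/2}\Pr(Z_\tau\ge r^2/2)$. Thus
\[
\Pr(Z_\tau\ge r^2/2)\ge c\,r^\alpha e^{-r^2/2}.
\]

Next we locate the time of the crossing. From the first step to $\tau$, both $U_0$ and $U_2$ are supermartingales with initial values at most $C$. If $Z_\tau\ge r^2/2$ and $t_\tau\notin[r^2/K,Kr^2]$, one of them ends above $cK^{\alpha/2}r^{-\alpha}e^{r^2/2}$. This has probability at most $CK^{-\alpha/2}r^\alpha e^{-r^2/2}$. Moreover $U_2\ge t^{\alpha/2}$, so $\E t_\tau^{\alpha/2}\le C$.

Call the attempt a \emph{success} if $x_\tau\ge r\sqrt{t_\tau}$ and $r^2/K\le t_\tau\le Kr^2$. Remove the conditioning and fix a large absolute constant $K$. Then
\begin{equation}\label{eq:attempt}
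p:=\Pr(\text{success})\ge c\,r^\alpha e^{-r^2/2},\qquad\sum_{i\ge1}\Pr(t_\tau>K^i)\le\frac14 .
\end{equation}

\emph{Lower bound: repeated attempts.} Suppose first that $\Lambda\ge K^2$, and let $J=\lfloor\log_K\Lambda\rfloor-1\ge c\log\Lambda$. For $j=1,\dots,J$, schedule an independent attempt at clock value $u_j=K^j/r^2$. Launch it unless an earlier launched attempt has succeeded or has run past $u_j$. Multiply its steps by $\sqrt{u_j}$ and by the sign of the position at launch (either sign at zero). Between attempts, advance the clock by zero steps of positive scale.

A success of the $j$th attempt gives $|S_n|\ge r\sqrt{T_n}$ with $T_n\in[K^{j-1},K^{j+1}]\subseteq[1,\Lambda]$. If the probability of some success is below $1/4$, then by \eqref{eq:attempt} every attempt is launched with probability at least $1/2$. So the probability of some success is at least $\min\{1/4,Jp/2\}$, as required.

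For $2\le\Lambda<K^2$, use the construction for $K^2$. One of the boundedly many windows $T_n\in[2^i,2^{i+1}]$ carries a constant fraction of the success probability. Rescale that window to $[1,2]$.
\end{proof}

\begin{corollary}[Optimal Hoeffding type inequalities]\label{cor:delta}
There is an absolute constant $C$ such that, for $\delta\le1/e$, each of \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III} holds with probability at least $1-\delta$. If $+C$ is replaced by $-C$, each of these statements is false in every dimension, for all $\delta$ below an absolute constant.
\end{corollary}
\begin{proof}
For $\lambda\in\{-1,-\alpha,\alpha\}$ and $r^2=2\iota+\lambda\log\iota+u$, we have
\[
r^\lambda e^{-r^2/2}=(r^2/\iota)^{\lambda/2}e^{-u/2}e^{-\iota}.
\]
For $u\ge0$ and $\iota\ge1$ we have $1\le r^2/\iota\le3+u$. For any fixed $u$, $r^2/\iota\to2$ as $\iota\to\infty$. Apply the upper bounds of the three theorems with $u=C$ large, and the lower bounds with $u=-C+1$. In Theorem~\ref{thm:uniform}, use $\iota'$ in place of $\iota$.
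\end{proof}

The exponent $\alpha$ also appears in the law of the iterated logarithm. For Brownian motion and simple random walk, the critical coefficient of the triple logarithm is $3$ \citep{erdos}. In our class it is $2+\alpha$.

\begin{corollary}\label{cor:lil}
If $\lambda>2+\alpha$, then almost surely on $\{V_n\to\infty\}$,
\[
\norm{\bS_n}^2\le\kappa V_n\big(2\log\log V_n+\lambda\log\log\log V_n\big)\qquad\text{for all large }n.
\]
For $\lambda=2+\alpha$, some real sequence satisfying Condition~\ref{cond} almost surely has $V_n\to\infty$ and violates this inequality infinitely often.
\end{corollary}
\begin{proof}
Write $r(v)^2=2\log\log v+\lambda\log\log\log v$. Apply Theorem~\ref{thm:uniform} with $b=2^k$, $B=2b$ and $r=r(b)$. The bounds are $O(k^{-1}(\log k)^{(\alpha-\lambda)/2})$, which is summable for $\lambda>2+\alpha$. The Borel--Cantelli lemma gives the first claim.

For $\lambda=2+\alpha$ and large $k$, use the repeated attempts with $b_k=\exp(4^k)$, $B_k=b_k^2$ and $r_k^2=r(B_k)^2+1$. They succeed with probability at least $c/k$, from any starting position. They make no move before $V_n=b_k/r_k^2>B_{k-1}$, and they can be cut off before $V_n$ exceeds $B_k$ without losing a success. So we can run these constructions one after another with independent randomness. The second Borel--Cantelli lemma gives the second claim.
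\end{proof}

\section{Conclusion}\label{sec:conc}
Under the hypothesis of \citet{jin}, the worst-case tail is $e^{-r^2/2}$ times a factor of order $r^{-1}$ for fixed parameters, $r^{-\alpha}$ for random parameters with a known budget, and $r^\alpha\log(B/b)$ for an unknown budget (until the product reaches one). The dimension changes these probabilities by at most an absolute factor. We have not made that factor explicit; the fully explicit bounds are \eqref{eq:linear} and \eqref{eq:chernoff}. It remains open whether the normalized worst-case probabilities converge as $r\to\infty$, and whether their limits are the same for $d=1$ and $d\ge2$.

\begin{thebibliography}{99}
\bibitem[Bahadur and Ranga Rao(1960)]{br}
R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31, 1960.

\bibitem[Davis and Power(2026)]{dp}
D.~Davis and S.~Power. The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170, 2026.

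\bibitem[Eaton(1974)]{eaton}
M.~L. Eaton. A probability inequality for linear combinations of bounded random variables. \emph{Ann. Statist.}, 2, 1974.

\bibitem[Erd\H{o}s(1942)]{erdos}
P.~Erd\H{o}s. On the law of the iterated logarithm. \emph{Ann. of Math.}, 43, 1942.

\bibitem[Howard et~al.(2021)]{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Janz(2026)]{janz}
D.~Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

\bibitem[Jin et~al.(2019)]{jin}
C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736, 2019.

\bibitem[Juditsky and Nemirovski(2008)]{jn}
A.~Juditsky and A.~Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

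\bibitem[Ju\v{s}kevi\v{c}ius and \v{S}ileikis(2026)]{js}
T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.

\bibitem[Kallenberg and Sztencel(1991)]{ks}
O.~Kallenberg and R.~Sztencel. Some dimension-free features of vector-valued martingales. \emph{Probab. Theory Related Fields}, 88, 1991.

\bibitem[Khribch and Ch\'erief-Abdellatif(2026)]{kc}
E.~M. Khribch and B.-E. Ch\'erief-Abdellatif. Convex order under a tail envelope. arXiv:2612.04017, 2026.

\bibitem[Pinelis(1994a)]{pinelisA}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\bibitem[Pinelis(1994b)]{pinelisB}
I.~Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.}, 22, 1994.

\bibitem[Robbins and Siegmund(1970)]{rs}
H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41, 1970.

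\bibitem[Talagrand(1995)]{talagrand}
M.~Talagrand. The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 31, 1995.
\end{thebibliography}

\end{document}
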